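# Generalization of Ordinal Neural Collapse in Deep ReLU Networks: A Cube-Root Law beyond the Unconstrained Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal Neural Collapse (ONC) is the concentration of the features of each ordered class at a single point on a line. It has been established in the Unconstrained Feature Model (UFM), which has no inputs and therefore says nothing about unseen data. We determine when ONC generalizes. We study global minimizers of wide ReLU networks of any depth, trained with a cumulative link loss and weight decay on $N$ Gaussian inputs in dimension $d$. The $Q$ classes are bins of a continuous score. With fixed thresholds and vanishing weight decay, ONC is exact on the training set. On test data, however, the within-class variance has order $\min\{1,(Q^4d/N)^{1/3}\}$, up to a logarithmic factor and for $N\ge Q^2d$. Test collapse occurs if and only if $N\gg Q^4d$, and no choice of depth or weight decay lowers this requirement. The same architecture could achieve it with about $d+Q$ samples. With learnable thresholds, many classes and enough data, collapse fails even on the training set: the network recovers the continuous score inside each class. The main tool is an exact memorization theorem whose weight bound has the optimal order.

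## 1 Introduction

Neural Collapse (NC) describes the last-layer geometry of a well-trained classifier, in which the features of each class merge into one point (Papyan et al., 2020). Most of its theory uses the **Unconstrained Feature Model (UFM)**, which replaces the feature of every training example by a free variable (Mixon et al., 2022; Fang et al., 2021).

Ma, Obuchi and Tanaka (2025) carried this theory over to **Ordinal Regression (OR)** with a Cumulative Link Model (CLM). For fixed thresholds, they proved three properties of the UFM optimum, together called **Ordinal Neural Collapse (ONC)**. Features collapse within classes (ONC1) and align with the classifier (ONC2). The latent variables are ordered and, for symmetric links, approach the threshold midpoints as regularization vanishes (ONC3). They also argued that fixed thresholds are necessary for ONC and may help generalization.

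The UFM cannot tell whether any of this geometry holds for a new input. The question is especially sharp in OR. Ordinal labels, such as age groups, are typically bins of a continuous quantity, so neighboring classes touch. To collapse test data, a network must approximate a staircase with $Q-1$ jumps. To collapse training data, it can instead learn a gentle slope and memorize the rounding errors. We determine how weight decay divides the work between these two mechanisms.

- **(R1) Sample complexity.** *With fixed thresholds and small weight decay, test data collapse if and only if $N/(Q^4d)\to\infty$. This condition is necessary for every depth and every weight decay.*
- **(R2) Cube-root law.** *Above this sample size, the test within-class variance is $(Q^4d/N)^{1/3}$ up to a logarithmic factor, while the training variance vanishes.*
- **(R3) No collapse with learnable thresholds.** *With many classes and enough data, the latent variables fill the intervals between the learned thresholds uniformly, on both training and test data.*

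The exponents come from a simple balance. A staircase whose ramps occupy a fraction $\varepsilon$ of each class has weight of order $Q^2/\varepsilon$. Memorizing the $N\varepsilon$ examples on the ramps costs $\sqrt{N\varepsilon/d}$. The two costs agree at $\varepsilon^3=Q^4d/N$.

## 2 Related work

**NC beyond the UFM.** Training-set collapse has been proved for actual networks under various assumptions (Hong and Ling, 2024; Jacot et al., 2024; Min et al., 2025). Wu and Mondelli (2025) also obtain small test error for well-separated classes. Our classes have no separation.

**NC on test data.** Hui et al. (2022) found experimentally that training collapse need not carry over to test data. Yang et al. (2023) found that apparently collapsed features retain fine-grained information. Galanti et al. (2022) bounded test collapse from above in terms of training collapse and a complexity term. We know of no earlier matching lower and upper bounds on test collapse for trained deep networks.

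**Norms of ReLU networks.** Savarese et al. (2019) expressed the weight of a univariate two-layer network through the total variation of its derivative. Lemma 4.1 rests on a classical property of the positive part (Savaré, 1996); see Nakhleh and Nowak (2026) for the related saturation of depth in one dimension. Ardeshir et al. (2023) showed for parities that minimum-norm interpolants of ridge functions can be multivariate and statistically inefficient. Bubeck et al. (2020) memorized data approximately, with weight optimal up to logarithmic factors. For Gaussian data, Theorem 4.3 makes the fit exact and removes those factors.

## 3 Formulation

**Data.** Let $x\sim\mathcal N(0,I_d)$ and $t=\beta^\top x$, where $\beta$ is an unknown unit vector. For $Q\ge2$, put $\omega=2/Q$ and $\tau_q=-1+q\omega$. The label is
$$y=1+\#\{q\in\{1,\dots,Q-1\}:t>\tau_q\}.$$
The training set consists of $N$ independent copies $(x_i,y_i)$, and $X$ is the matrix with rows $x_i^\top$. We write $\hat{\mathbb E}$ for the training average, and $\mathbb E,\mathbb P$ for a fresh example.

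**Network.** Let $\sigma(u)=\max(u,0)$ and $L\ge3$. Starting from $h_0=x$, define
$$h_l=\sigma(W_lh_{l-1}+c_l)\quad(l\le L-2),\qquad h=W_{L-1}h_{L-2}+c_{L-1},\qquad z=w^\top h.$$
The feature layer $h$ is linear, as in the experiments of Ma et al. The first layer has at least $N+2Q$ units, and the other hidden layers have at least two. For the vector $\Theta$ of all parameters, set
$$R(\Theta)=(\|\Theta\|^2/L)^{L/2}\ \ge\ \|w\|\prod_l\|W_l\|_F.$$
Suppose that only the first layer has biases, counted as a column of $W_1$. Then rescaling the layers makes $R(\Theta)$ equal to the product of the layer norms without changing $z$.

The *weight* of a two-layer network $\sum_ja_j\sigma(u_j^\top x+c_j)$ is $\sum_j|a_j|\,\|(u_j,c_j)\|$. A two-layer network $F$ of weight $B$ can be written with both layers of norm $\sqrt B$. Passing its output through one unit per layer reproduces $F$ wherever $F\ge0$, with $R(\Theta)=B$. Passing both $\sigma(F)$ and $\sigma(-F)$ reproduces it everywhere, with $R(\Theta)\le2^{L/2}B$.

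**CLM.** Let $g$ be the logistic function or the normal distribution function. We study global minimizers of
$$\hat{\mathbb E}\bigl[-\log\bigl(g(b_y-z)-g(b_{y-1}-z)\bigr)\bigr]+\frac\lambda2\|\Theta\|^2,\qquad\lambda>0.\tag{1}$$
*Fixed thresholds* are $b_q=q\Delta$ for $0\le q\le Q$, with midpoints $m_q=(q-\frac12)\Delta$. The loss is then a constant plus $\ell(z-m_y)$, where $\ell$ is even, $\ell(0)=0$ and $0<\ell''\le1$. *Learnable thresholds* have $b_0=-\infty$ and $b_Q=\infty$, and $b_1<\dots<b_{Q-1}$ are optimized freely without a penalty.

**Test indicators.** Let $\mu_q=\mathbb E[z\mid y=q]$ and $\delta=\frac1{Q-1}\sum_{q<Q}|\mu_{q+1}-\mu_q|$. We use
$$V=\frac{\mathbb E(z-\mu_y)^2}{\delta^2},\qquad P_{\rm out}=\mathbb P(|z-m_y|>\Delta/4).$$
The scale-free ratio $V$ measures ONC1, and $P_{\rm out}$ measures ONC3 for fixed thresholds.

Projecting $W_{L-1}$ and $c_{L-1}$ onto the direction of $w$ preserves $z$, and lowers the penalty unless they are already aligned. Every minimizer with $w\ne0$ therefore satisfies
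$$h(x)=z(x)\,w/\|w\|^2\quad\text{for all }x.\tag{2}$$
Thus ONC2 holds on test data, and $V$ equals the same ratio computed from the features.

**Conventions.** We let $d\to\infty$ with $C_0d\le N\le d^K$, where $K$ is any fixed integer and $C_0$ is a sufficiently large constant. The number $Q$ may depend on $d$. Constants $c,C,C_0$ depend only on $K,\Delta,L$ and $g$. "With high probability" (w.h.p.) means with probability tending to one over the training set.

## 4 Theoretical results

We first bound the cost of collapsing test data and the cost of memorizing training data. The first bound rests on the fact that depth does not make bending cheaper.

**Lemma 4.1.** *For every network and every $x'\perp\beta$, the derivative of $F(t)=z(x'+t\beta)$ has total variation at most $2R(\Theta)$.*

*Proof.* For a continuous piecewise linear $F$ with successive slopes $s_1,\dots,s_n$, let $[F]$ be the total variation of the sequence $(0,s_1,\dots,s_n,0)$. This is a seminorm that vanishes on constants.

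We claim that $[\sigma\circ F]\le[F]$. Applying $\sigma$ replaces the slopes on each maximal interval where $F<0$ by a single zero. On a bounded such interval, the first slope is negative and the last is positive, so a zero can be inserted among them without changing the variation. On an unbounded one, we use the zero at the end of the sequence. Deleting the other slopes cannot increase the variation, which proves the claim.

Let $n_l$ be the vector of seminorms of the units in layer $l$. Then $\|n_1\|\le2\|W_1\beta\|$. Also $n_l\le|W_l|n_{l-1}$ entrywise, so $\|n_l\|\le\|W_l\|_F\|n_{l-1}\|$. Hence $[F]\le2R(\Theta)$. ∎

**Theorem 4.2 (Cost of test collapse).** *There is an absolute constant $c>0$ such that every network with $R(\Theta)\le R$ satisfies*
$$P_{\rm out}\ge\frac{c}{1+R/(Q^2\Delta)},\qquad\text{and, if }\delta>0,\qquad V\ge\frac{c}{1+R/(Q^2\delta)}.$$

*Proof.* Fix $x'\perp\beta$ and let $F$ be as above. For $1\le q<Q$, let $T_q$ be the largest slope of $F$ on $J_q=(\tau_{q-1},\tau_{q+1})$ minus the smallest. Each point lies in at most two $J_q$, so $\sum_qT_q\le4R$.

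Take any reals $\nu_1,\dots,\nu_Q$ and put $\delta_q=|\nu_{q+1}-\nu_q|$. Call $t\in J_q$ *bad* if $|F(t)-\nu_y|>\delta_q/4$, and let $e_q$ be the length of the bad set. We claim that, when $\delta_q>0$,
$$e_q\ge\frac{\omega\delta_q}{8\delta_q+6\omega T_q}.\tag{3}$$
This is clear if $e_q\ge\omega/8$. Otherwise take $e\in(e_q,\omega/8)$, and choose points that are not bad:
$$t_1\in(\tau_{q-1},\tau_{q-1}+e),\quad t_2\in(\tau_q-e,\tau_q),\quad t_3\in(\tau_q,\tau_q+e).$$
In absolute value, the average slope on $[t_2,t_3]$ is at least $\delta_q/(4e)$. On $[t_1,t_2]$ it is at most $2\delta_q/(3\omega)\le\delta_q/(12e)$. Hence $T_q\ge\delta_q/(6e)$, and letting $e\downarrow e_q$ gives (3).

The variable $t$ is independent of the component $x'$, and its density is bounded below on $[-1,1]$. For $\nu_q=m_q$, Jensen's inequality gives
$$\mathbb P(|z-m_y|>\Delta/4\mid x')\ge c\sum_qe_q\ge\frac{c'\Delta}{\Delta+R/Q^2}.$$
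For $\nu_q=\mu_q$, the joint convexity of $(a,b)\mapsto a^3/b$ for $a\ge0$, $b>0$ gives
$$\mathbb E[(z-\mu_y)^2\mid x']\ge c\sum_q\delta_q^2e_q\ge\frac{c'\delta^3}{\delta+R/Q^2}.$$
Averaging over $x'$ finishes the proof. ∎

The next theorem is deterministic. Its proof is in Appendix A.

**Theorem 4.3 (Exact memorization).** *For each integer $k\ge2$ there are $c_k,C_k>0$ with the following property. Suppose that $\|x_i\|/\sqrt d\in[\frac12,2]$ for all $i$. Suppose also that $|x_i^\top x_j|\le\gamma\|x_i\|\|x_j\|$ for $i\ne j$, where $0<N\gamma^k\le c_k$. Then every $r\in\mathbb R^N$ is interpolated exactly by a two-layer ReLU network with at most $N+1$ units and weight at most*
$$C_k\,\|\mathrm{diag}(r)X\|_{\rm op}/\sqrt d.$$

Our sample satisfies the hypotheses w.h.p., with $\gamma=d^{-1/3}$ and $k=3K+1$. We apply the theorem to the band
$$B_\varepsilon=\{t:\ |t-\tau_q|<\varepsilon/Q\text{ for some }1\le q<Q\}\subset[-1,1],$$
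which has probability at most $\varepsilon$.

Fix $\varepsilon\in[d/N,1]$. W.h.p. at most $2N\varepsilon$ training scores lie in $B_\varepsilon$. The components of these inputs orthogonal to $\beta$ remain independent Gaussians, so the corresponding submatrix of $X$ has operator norm at most $C\sqrt{N\varepsilon}$ w.h.p. Therefore, w.h.p.,
$$\text{every }r\in[-1,1]^N\text{ supported on }\{i:t_i\in B_\varepsilon\}\text{ is interpolated with weight }\le C\sqrt{N\varepsilon/d}.\tag{4}$$

We also need standard uniform bounds, derived in Appendix B. Let $\mathcal F(R)$ be the set of outputs of networks with biases only in the first layer and product of layer norms at most $R$. Carrying a constant unit through the layers shows that every network satisfies
$$z\in\mathcal F\bigl(2^{L/2}\max\{R(\Theta),1\}\bigr).$$
Let $\mathcal G(R)$ consist of the functions $u(x)=f(x)-M(t)$, where $f\in\mathcal F(R)$ and $M$ is nondecreasing with $|M|\le4R\sqrt d$.

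**Lemma 4.4.** *Fix $R\ge1$, a function $\varphi$ and a set $A$. Each statement below holds with probability $1-O(1/N)$, uniformly over $u\in\mathcal G(R)$ or $f\in\mathcal F(R)$.*

*(a) If $\varphi\ge0$, $\varphi(0)\le1$ and $|\varphi''|\le C$, then $\mathbb E\varphi(u)\le2\hat{\mathbb E}\varphi(u)+C'R^2(d/N)\log^3N$.*

*(b) If $\varphi:\mathbb R\to[0,1]$ is 1-Lipschitz, then $\hat{\mathbb E}[1_A\varphi(u)]\le\mathbb E[1_A\varphi(u)]+CR\sqrt{d/N}$.*

*(c) If $R\ge Q$, then $\mathbb E|f-m_y|\le\hat{\mathbb E}|f-m_y|+CR\sqrt{d/N}$.*

We can now state the main result. Put
$$\varepsilon_*=\min\{1,(Q^4d/N)^{1/3}\}.$$

**Theorem 4.5 (Cube-root law).** *With fixed thresholds, w.h.p. all global minimizers of (1) satisfy the following.*

*(i) As $\lambda\to0$, $z(x_i)\to m_{y_i}$ for every $i$. Thus ONC1–3 become exact on the training set.*

*(ii) For every $\lambda>0$, $P_{\rm out}\ge c\,\varepsilon_*$. Neither this constant nor the event depends on the depth $L$.*

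*(iii) For all sufficiently small $\lambda$, $V\ge c\,\varepsilon_*$. If also $N\ge Q^2d$, then*
$$V+P_{\rm out}\le C\varepsilon_*\log^3N,\qquad\mathbb E|z-m_y|\le C\sqrt{\varepsilon_*}.$$

*In particular, for such $\lambda$, the test deviation $z-m_y$ tends to zero in probability if and only if $N/(Q^4d)\to\infty$.*

*Proof.* For $\varepsilon\in(0,1]$, consider the staircase with ramps
$$F_\varepsilon(t)=\frac\Delta2+\frac{Q\Delta}{2\varepsilon}\sum_{q=1}^{Q-1}\Bigl[\sigma\Bigl(t-\tau_q+\frac\varepsilon Q\Bigr)-\sigma\Bigl(t-\tau_q-\frac\varepsilon Q\Bigr)\Bigr].$$
It equals $m_y$ outside $B_\varepsilon$ and is within $\Delta/2$ of $m_y$ inside. Its weight is at most $CQ^2/\varepsilon$. For $\varepsilon=1$ the sum telescopes, and the weight is at most $CQ$.

Take $\varepsilon=\varepsilon_*$ and correct the training residuals using (4). This gives a two-layer network with at most $N+2Q$ units that maps every $x_i$ to $m_{y_i}$. Its weight is at most $CR_*$, where
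$$R_*=\begin{cases}Q^2/\varepsilon_*,&N\ge Q^4d,\\ Q+\sqrt{N/d},&N<Q^4d.\end{cases}$$
In both cases $Q\le R_*\le2Q^2/\varepsilon_*$. The targets are positive, so we obtain a depth-$L$ interpolant $\Theta_0$ with $R(\Theta_0)\le CR_*$, where $C$ does not depend on $L$.

Since $\Theta_0$ minimizes every loss term, any minimizer $\Theta$ satisfies
$$R(\Theta)\le CR_*,\qquad\hat{\mathbb E}\,\ell(z-m_y)\le\tfrac\lambda2\|\Theta_0\|^2.\tag{5}$$
The second inequality and (2) give (i). The first inequality and Theorem 4.2 give (ii).

For (iii), take $\lambda$ so small that $\max_i|z(x_i)-m_{y_i}|\le1/N$. Lemma 4.4(c) and (a) give
$$\mathbb E|z-m_y|\le CR_*\sqrt{d/N},\qquad\mathbb E(z-m_y)^2\le CR_*^2(d/N)\log^3N.\tag{6}$$
In both cases of the definition of $R_*$, we have $R_*\sqrt{d/N}\le2Q(d/N)^{1/6}$. Each of the two end classes has probability at least $\mathbb P(t>1)$. For large $C_0$, the first bound in (6) therefore places $\mu_1$ and $\mu_Q$ within $(Q-1)\Delta/4$ of $m_1$ and $m_Q$. Hence $\delta\ge\Delta/2$, and Theorem 4.2 gives $V\ge c\varepsilon_*$.

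Finally, $V+P_{\rm out}\le C\,\mathbb E(z-m_y)^2$, and $R_*^2d/N\le4\varepsilon_*$ when $N\ge Q^2d$. The upper bounds follow from (6). ∎

The factor $Q^4$ is caused by the penalty and is not inherent in the data. Consider staircases of a score $\hat\beta^\top x$ with arbitrary ramp endpoints. Choose one that puts every training point on its correct plateau; one exists because $\beta$ works. Lying on a given plateau is decided by at most two linear inequalities in fewer than $d+2Q$ parameters, so there are at most $(CN)^{d+2Q}$ error patterns on $2N$ points. The Vapnik–Chervonenkis bound for consistent rules gives, w.h.p.,
$$\mathbb P(z\ne m_y)\le C(d+Q)\log N/N.$$
This network has the same architecture and also collapses the training set exactly.

The next theorem follows the training and test losses as weight decay decreases. They fall together until the test loss reaches its floor. Write $\mathcal E_{\rm train}=\hat{\mathbb E}\,\ell(z-m_y)$ and $\mathcal E_{\rm test}=\mathbb E\,\ell(z-m_y)$.

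**Theorem 4.6 (Dependence on weight decay).** *Let the thresholds be fixed and $N\ge Q^4d$. Put $\varepsilon_\lambda=(\lambda^LQ^4)^{1/(L+2)}$ and $\varepsilon=\max\{\varepsilon_\lambda,\varepsilon_*\}$. W.h.p., for every $\lambda$ with $\varepsilon_\lambda\le1$, all global minimizers satisfy*
$$c\,\varepsilon\le\mathcal E_{\rm test}\le C\varepsilon\log^3N,\qquad\mathcal E_{\rm train}\le C\varepsilon\,(\varepsilon_\lambda/\varepsilon)^{1+2/L}.$$
*If moreover $\varepsilon_\lambda\ge C\varepsilon_*\log N$, both losses lie between $c\varepsilon_\lambda$ and $C\varepsilon_\lambda$.*

*Proof.* Note that $\lambda Q^{4/L}=\varepsilon_\lambda^{1+2/L}$. If $\varepsilon_\lambda\le\varepsilon_*$, then (5) gives the training bound and $R(\Theta)\le CQ^2/\varepsilon$.

Otherwise, compare with $F_\varepsilon$ alone. Chernoff bounds at dyadic values show that, w.h.p., $B_\varepsilon$ contains at most $CN\varepsilon$ training scores for all $\varepsilon\ge\varepsilon_*$. Thus
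$$\mathcal E_{\rm train}+\tfrac\lambda2\|\Theta\|^2\le C\varepsilon+C\lambda(Q^2/\varepsilon)^{2/L}\le C'\varepsilon,$$
which gives the same two conclusions.

Theorem 4.2 now yields $\mathcal E_{\rm test}\ge\ell(\Delta/4)P_{\rm out}\ge c\varepsilon$. Lemma 4.4(a), applied at $O(\log N)$ dyadic radii, yields
$$\mathcal E_{\rm test}\le2\mathcal E_{\rm train}+C\varepsilon\,(\varepsilon_*\log N/\varepsilon)^3.$$
All the claims follow from these inequalities. ∎

We turn to learnable thresholds. The UFM still predicts ONC1 here, because one can freeze the thresholds at their optimal values and apply the theorem of Ma et al. An actual network can behave in the opposite way.

**Theorem 4.7 (Learnable thresholds do not collapse).** *Suppose that $Q/\log^3N\to\infty$ and $N/(Q^2d\log^{18}N)\to\infty$. There is a sequence $\eta\to0$ for which the following holds w.h.p. For all sufficiently small $\lambda$, every global minimizer with learnable thresholds satisfies $\mathbb P(z\notin(b_{y-1},b_y])\le\eta$. Moreover, the examples with $1<y<Q$ satisfy*
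$$\left|\frac{z(x)-b_{y-1}}{b_y-b_{y-1}}-\frac{t-\tau_{y-1}}{\tau_y-\tau_{y-1}}\right|\le\eta,\tag{7}$$
*except on a set whose test probability and training frequency are both at most $\eta$.*

The proof is in Appendix C. The second ratio in (7) is asymptotically uniform on $[0,1]$. The network thus recovers the position of an example inside its class, although it was given only class labels.

Finally, the exponent $1/3$ does not require a linear score.

**Theorem 4.8 (Nonlinear scores).** *Fix $Q$ and $L\ge4$, and use fixed thresholds. Let $t$ be the output of a ReLU network with $L-3$ hidden layers and bounded parameter norm. Suppose that its density is bounded above and the class probabilities are bounded below, uniformly in $d$. Constants may depend on these bounds. Put $\varepsilon=(d/(N\log N))^{1/3}$. For sufficiently wide networks, w.h.p. all global minimizers satisfy $P_{\rm out}\ge c\varepsilon$ for every $\lambda>0$, and $P_{\rm out}\le C\varepsilon\log^4N$ for all sufficiently small $\lambda$.*

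*Proof.* The function $F_\varepsilon(t(x))$ belongs to $\mathcal F(C/\varepsilon)$, and w.h.p. it has at most $CN\varepsilon$ nonzero training residuals. By a union bound, w.h.p. every $n$-row submatrix of $X$ has operator norm at most $C\sqrt{d+n\log N}$, for all $n$. Theorem 4.3 therefore corrects the residuals with weight at most $C/\varepsilon$. Placing the two networks side by side gives $R(\Theta)\le C/\varepsilon$, as in (5). The upper bound follows as in (6).

For the lower bound, we may assume that $P_{\rm out}$ is less than half the smallest class probability. Then $A=\{z\le m_1+\Delta/4\}$ has probability bounded away from $0$ and $1$. By the Gaussian isoperimetric inequality, its open neighborhood of radius $\Delta/(2R(\Theta))$ adds probability at least $c\varepsilon$. Since $z$ is $R(\Theta)$-Lipschitz, the added points have $z\in(m_1+\Delta/4,m_2-\Delta/4)$. They all count toward $P_{\rm out}$. ∎

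## 5 Discussion

**Perspectives and future directions.** The results give the choice of thresholds a precise role. Fixed thresholds force training collapse, but below $Q^4d$ samples this collapse does not extend to new data. Halving the bin width multiplies the required sample size by sixteen. Learnable thresholds, in the regime of Theorem 4.7, classify accurately and preserve the continuous score. In that regime, this confirms the contention of Ma et al. that ONC needs fixed thresholds. It would be useful to know whether penalties that discourage memorization, such as a rank constraint on the first layer, close the gap between $Q^4d$ and $d+Q$.

**Limitations.** We treat global minimizers, and gradient descent may select other solutions. The inputs are Gaussian, the labels are noiseless, the first layer is wide, and $N$ is at most polynomial in $d$. The sample size $Q^4d$ is sharp in order, but our two bounds on $V$ differ by a factor $\log^3N$. Theorem 4.7 requires a growing number of classes and does not cover the experiments of Ma et al. We report no experiments.

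**Conclusion.** In this model, alignment with the classifier always generalizes. Within-class collapse under fixed thresholds generalizes only when $N\gg Q^4d$, and then at a cube-root rate that depth does not improve.

## References

- Ardeshir, Hsu, Sanford (2023). Intrinsic dimensionality and generalization properties of the R-norm inductive bias. COLT.
- Bartlett, Bousquet, Mendelson (2005). Local Rademacher complexities. *Ann. Statist.*
- Bubeck, Eldan, Lee, Mikulincer (2020). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
- Fang, He, Long, Su (2021). Exploring deep neural networks via layer-peeled model. *PNAS.*
- Galanti, György, Hutter (2022). On the role of neural collapse in transfer learning. ICLR.
- Golowich, Rakhlin, Shamir (2018). Size-independent sample complexity of neural networks. COLT.
- Hong, Ling (2024). Beyond unconstrained features: Neural collapse for shallow neural networks with general data. arXiv:2409.01832.
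- Hui, Belkin, Nakkiran (2022). Limitations of neural collapse for understanding generalization in deep learning. arXiv:2202.08384.
- Jacot, Súkeník, Wang, Mondelli (2024). Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887.
- Ma, Obuchi, Tanaka (2025). Neural collapse in cumulative link models for ordinal regression. NeurIPS; arXiv:2506.05801.
- Min, Zhu, Vidal (2025). Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. arXiv:2510.21078.
- Mixon, Parshall, Pi (2022). Neural collapse with unconstrained features. *Sampl. Theory Signal Process. Data Anal.*
- Nakhleh, Nowak (2026). Deep neural variation spaces. Preprint.
- Ongie, Willett, Soudry, Srebro (2020). A function space view of bounded norm infinite width ReLU nets. ICLR.
- Papyan, Han, Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS.*
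- Savaré (1996). On the regularity of the positive part of functions. *Nonlinear Anal.*
- Savarese, Evron, Soudry, Srebro (2019). How do infinite width bounded norm networks look in function space? COLT.
- Srebro, Sridharan, Tewari (2010). Smoothness, low noise and fast rates. NIPS.
- Wei, Lee, Liu, Ma (2019). Regularization matters. NeurIPS.
- Wu, Mondelli (2025). Neural collapse beyond the unconstrained features model. arXiv:2501.19104.
- Yang, Steinhardt, Hu (2023). Are neurons actually collapsed? arXiv:2306.17105.

## Appendix A. Exact memorization

We prove Theorem 4.3. Two ideas come from Bubeck et al. (2020): multiplying a random gate by a linear function built from the data, and using high-degree polynomials to decorrelate the points. We add a compactly supported gate with vanishing moments, which removes the logarithms, and a fixed-point argument, which makes the fit exact. Constants in this appendix depend only on $k$.

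### A.1 Construction

Put $s_i=\|x_i\|/\sqrt d$, $\hat x_i=x_i/\|x_i\|$ and $\gamma_{ij}=\hat x_i^\top\hat x_j$. Define the norm
$$\|a\|_X=\|\mathrm{diag}(a)X\|_{\rm op}/\sqrt d.$$
It is nondecreasing in each $|a_i|$, and it satisfies $|a_i|\le2\|a\|_X$ and $\|\mathbf 1\|_X\le2\sqrt N$. We take $c_k\le1$.

Let $G$ be a standard complex Gaussian vector in $\mathbb C^d$, and put $\zeta_j=G^\top\hat x_j$. In this appendix, expectations are over $G$. Since $\mathbb E\,\zeta_i^n\bar\zeta_j^n=n!\,\gamma_{ij}^n$, Gershgorin's theorem gives
$$\mathbb E\Bigl|\sum_jp_j\zeta_j^n\Bigr|^2\le n!\,(1+N\gamma^n)\|p\|^2\qquad(p\in\mathbb R^N,\ n\ge0).\tag{8}$$

Fix $\varrho,\chi\in C_c^\infty(\mathbb R)$ with $\varrho\ge0$, $\varrho(0)>0$ and $\chi'(0)=1$. Let $\psi(\zeta)=\mathrm{Re}(\zeta^k)\,\varrho(|\zeta|^2)$. For $\|a\|_X\le1$, define
$$v=\frac1d\sum_ja_j\,\mathrm{Re}(\zeta_j^k)\,x_j,\qquad F_a(x)=\mathbb E\bigl[\psi(G^\top x/\sqrt d)\,\chi(v^\top x)\bigr].$$
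At a training point,
$$v^\top x_i=a_is_i^2\,\mathrm{Re}(\zeta_i^k)+S_i,\qquad S_i=\mathrm{Re}\sum_{j\ne i}p_j\zeta_j^k,\qquad p_j=\frac{a_jx_j^\top x_i}{d}.$$
Here $\|p\|\le2\|a\|_X$, and $S_i$ does not depend on $a_i$.

### A.2 Each coefficient controls its own point

Differentiation gives
$$\frac{\partial F_a(x_i)}{\partial a_i}=s_i^2\,\mathbb E\bigl[\psi(s_i\zeta_i)\,\mathrm{Re}(\zeta_i^k)\,\chi'(v^\top x_i)\bigr].$$
If $\chi'$ is replaced by $1$, this becomes $s_i^{k+2}\,\mathbb E[(\mathrm{Re}\,\zeta_i^k)^2\varrho(s_i^2|\zeta_i|^2)]$. That quantity is at least some $2\kappa>0$, uniformly for $s_i\in[\frac12,2]$. By (8), the replacement changes the value by at most $C\,\mathbb E|v^\top x_i|\le C'\|a\|_X$. Hence there is $\rho\in(0,1]$ such that
$$\partial F_a(x_i)/\partial a_i\ge\kappa\qquad\text{whenever }\|a\|_X\le\rho.\tag{9}$$

We next show that the other coefficients have almost no effect:
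$$|F_a(x_i)|\le C_1\gamma^{k/2}\qquad\text{whenever }a_i=0\text{ and }\|a\|_X\le1.\tag{10}$$
Write $\zeta_j=\gamma_{ij}\zeta_i+\zeta_j^\perp$, where the family $\zeta^\perp$ is independent of $\zeta_i$. Then $S_i=P(\zeta_i)$, with
$$P(\zeta)=\mathrm{Re}\sum_{l=0}^k\binom klA_l\zeta^l,\qquad A_l=\sum_{j\ne i}p_j\gamma_{ij}^l(\zeta_j^\perp)^{k-l}.$$
Since $\mathbb E\zeta_i^n=0$ for $n\ge1$, the variable $A_l$ is the conditional expectation of $\sum_{j\ne i}p_j\gamma_{ij}^l\zeta_j^{k-l}$ given $\zeta^\perp$. Thus (8) and $N\gamma^k\le1$ give
$$\mathbb E|A_l|^2\le C\gamma^{2l}(1+N\gamma^{k-l})\le C'\gamma^l.$$
Each $A_l$ is a Gaussian polynomial of degree at most $k$, so hypercontractivity gives $\|A_l\|_{L^k}\le C\gamma^{l/2}$. Consequently, for $1\le j\le k$ and $s\in[0,1]$, the $j$th derivative of $s\mapsto P(s\zeta_i)$ has $L^k$ norm at most $C\gamma^{j/2}$.

Let $u(s)=\chi(P(s\zeta_i))$. By the chain rule, $u^{(k)}$ is a finite sum of terms. Each is a bounded derivative of $\chi$ times derivatives of $P(s\zeta_i)$ whose orders sum to $k$. Hölder's inequality yields
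$$\mathbb E|u^{(k)}(s)|\le C\gamma^{k/2}.$$

Given $\zeta^\perp$, the derivative $u^{(j)}(0)$ is a homogeneous polynomial of degree $j$ in $\zeta_i$ and $\bar\zeta_i$. Its angular frequencies therefore have absolute value at most $j$. The gate $\psi(s_i\zeta_i)$ has only the frequencies $\pm k$, so
$$\mathbb E[\psi(s_i\zeta_i)\,u^{(j)}(0)]=0\qquad(0\le j<k).$$
When $a_i=0$, we have $F_a(x_i)=\mathbb E[\psi(s_i\zeta_i)u(1)]$. Taylor's formula with integral remainder now proves (10).

### A.3 Solving the equations

The case $r=0$ is trivial. By scaling, assume that $\|r\|_X=\kappa\rho/2$. Consider the box
$$|a_i|\le D_i:=(|r_i|+C_1\gamma^{k/2})/\kappa.$$
On this box, $\|a\|_X\le\rho/2+2C_1\sqrt{N\gamma^k}/\kappa\le\rho$, provided $c_k$ is small enough.

By (9) and (10), $F_a(x_i)-r_i$ is nonnegative on the face $a_i=D_i$ and nonpositive on the face $a_i=-D_i$. The Poincaré–Miranda theorem states that a continuous map of a box with these sign conditions has a zero. Hence some $a$ in the box satisfies $F_a(x_i)=r_i$ for all $i$.

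### A.4 Weight and width

The function $\Psi(\zeta,s)=\psi(\zeta)\chi(s)$ belongs to $C_c^\infty(\mathbb R^3)$. Following Ongie et al. (2020), we use Radon inversion, which in three dimensions reads
$$\Psi(\xi)=\int_{S^2}H_e(e^\top\xi)\,de,\qquad H_e(b)=-\frac1{8\pi^2}\,\partial_b^2\int_{e^\top\xi=b}\Psi.$$
The functions $H_e$ have a common compact support and uniformly bounded second derivatives. Moreover, $H_e(s)=\int H_e''(b)\sigma(s-b)\,db$.

Substituting $\xi=(G^\top x/\sqrt d,\ v^\top x)$ writes $F_a$ as a signed mixture of ReLU units, of total weight at most
$$C\,\mathbb E\bigl(1+\|G\|/\sqrt d+\|v\|\bigr).$$
Applying (8) to each coordinate gives $\mathbb E\|v\|^2\le C\|\mathrm{diag}(a)X\|_F^2/d^2\le C\|a\|_X^2$. The total weight is therefore at most a constant $C_2$.

It follows that $r/C_2$ lies in the convex hull of the compact set
$$\{\pm(\sigma(u^\top x_i+c))_{i\le N}:\ \|(u,c)\|=1\}\subset\mathbb R^N.$$
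By Carathéodory's theorem, $N+1$ units suffice. Undoing the scaling of $r$ proves Theorem 4.3. ∎

## Appendix B. Uniform bounds

We prove Lemma 4.4 using three published results. Let $\mathfrak R$ denote Rademacher complexity, normalized by $1/N$ and maximized over samples of size $N$.

1. *Golowich et al. (2018, Theorem 1).* Bias-free ReLU networks of depth $D$, with layer Frobenius norms at most $M_1,\dots,M_D$ and inputs of norm at most $B$, have $\mathfrak R\le CB\sqrt{D/N}\prod_lM_l$.

2. *Srebro et al. (2010, Theorem 1).* For a nonnegative $H$-smooth loss bounded by $b$, with probability $1-e^{-s}$ every hypothesis satisfies $\mathbb E\,\mathrm{loss}\le2\hat{\mathbb E}\,\mathrm{loss}+C(H\mathfrak R^2\log^3N+bs/N)$.

3. *Bartlett et al. (2005, Theorem 2.1).* For a class bounded by $b$ with variances at most $v^2$, with probability $1-2e^{-s}$ the uniform deviation of $\hat{\mathbb E}$ from $\mathbb E$ is at most $C(\mathfrak R+v\sqrt{s/N}+bs/N)$.

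Condition the inputs on $\|x\|\le2\sqrt d$. The complement has probability at most $e^{-cd}$, and $|u(x)|\le CR(\|x\|+\sqrt d)$ everywhere. Since $N\le d^K$, the effect of this conditioning is absorbed by the stated error terms and failure probabilities.

Merge the last two layers, rescale the layers, and treat $(x,1)$ as the input. Result 1 gives $\mathfrak R(\mathcal F(R))\le CR\sqrt{d/N}$. A bounded monotone function of $t$ is a constant plus a mixture of steps. By Doob's maximal inequality, the functions $M$ contribute at most another $CR\sqrt{d/N}$.

Take $s=\log N$. Part (a) follows from result 2 with $b=CR^2d$. Parts (b) and (c) follow from result 3 and the contraction inequality. For (b), use $b=v=1$. For (c), use $b=CR\sqrt d$ and $v=CR$. The latter is valid because the first-layer preactivation has mean squared norm $\|(W_1,c_1)\|_F^2$, so $\mathbb Ef^2\le R^2$. ∎

## Appendix C. Learnable thresholds

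We prove Theorem 4.7. Put
$$S=(QN/d)^{1/3},\qquad\Lambda=\log^3N,\qquad p=\Lambda S^2d/N=\Lambda Q/S.$$
The assumptions say that $\Lambda/Q\to0$ and $\Lambda p\to0$. W.h.p. every class is nonempty, so minimizers exist, and every interior class has at most $CN/Q$ training points.

**Step 1: the minimizer has a large margin.** The margin of an example is $\min\{z-b_{y-1},b_y-z\}$. Start from the function $St$ with thresholds $S\tau_q$, whose spacing tends to infinity. Use (4) with $\varepsilon=Q/S$ to move each training point of margin less than $1$ one unit away from its nearest threshold. The correction has weight at most $C\sqrt{NQ/(Sd)}=CS$. By scaling, for every $R>0$ there are a network with $R(\Theta)=R$ and thresholds for which all training margins are at least $R/(C_3S)$.

We now use the standard comparison between weak regularization and margin maximization (see Wei et al., 2019). An example with margin $u$ has loss at least $g(-u)$. Its loss is at most $4g(-u)$ once $g(-u)\le1/4$.

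Let a minimizer have $R(\Theta)=R$ and smallest training margin $\nu$. As $\lambda\to0$, the optimal value tends to zero. Hence $\nu\to\infty$, and also $R\to\infty$ because $z$ is $R$-Lipschitz. Comparison at equal norm gives
$$g(-\nu)/N\le4g\bigl(-R/(C_3S)\bigr).$$
Since $g(-a/2)/g(-a)\to\infty$ as $a\to\infty$, we get $\nu\ge R/(2C_3S)$ for all sufficiently small $\lambda$.

Divide $z$ and the thresholds by $R/(2C_3S)$, which does not affect (7). Call the results $f$ and $b_q$. Then $f\in\mathcal F(CS)$ and all training margins are at least $1$. On each line parallel to $\beta$, both $|f'|$ and the total variation of $f'$ are at most $CS$, by Lemma 4.1.

**Step 2: most test points have a margin.** Call an input *safe* if its margin is at least $1/2$. The finite thresholds lie between training values of $f$, so they are bounded by $CS\sqrt d$. Replace $b_0$ and $b_Q$ by $\mp C'S\sqrt d$, with $C'$ large. Apply Lemma 4.4(a) with smooth step functions to $f-b_y$ and to $f-b_{y-1}$. This gives
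$$\mathbb P(x\text{ is not safe})\le Cp\to0,$$
which proves the claim about test error.

**Step 3: the network is nearly linear on most classes.** Choose $A\to\infty$ so slowly that $A^2\Lambda(p+1/Q)\to0$, and put $e=Ap/Q=o(\omega)$. For $1<q<Q$ and $x'\perp\beta$, consider $t\mapsto f(x'+t\beta)$ on $I_q=(\tau_{q-2},\tau_{q+1})$. Call $(q,x')$ *regular* if both of the following hold:

- the unsafe points in $I_q$ have total length less than $e$;
- the slopes on $I_q$ differ by at most $AS/Q$.

Each point lies in at most three intervals $I_q$, and each interior class has probability at most $C/Q$. By Markov's inequality, interior examples with an irregular pair $(y,x')$ have probability $O(1/A)$. For the same reason, only $O(Q/A)$ classes have no regular pair.

Fix a regular pair. There are safe points within distance $e$ on both sides of $\tau_q$. Hence $f$ crosses $b_q$ within distance $e$ of $\tau_q$, and some slope is at least $1/(2e)$. Similarly, $f$ crosses $b_{q-1}$ within distance $e$ of $\tau_{q-1}$.

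Because $e\cdot AS/Q=A^2\Lambda/Q\to0$, all slopes on $I_q$ are at least $1/(4e)$. The two crossings are at least $\omega/2$ apart, so
$$b_q-b_{q-1}\ge\frac{\omega}{8e}=\frac1{4Ap}=:D\to\infty.\tag{11}$$

Let $M(t)$ interpolate the points $(\tau_j,b_j)$, $1\le j<Q$, linearly, and be constant outside their range. At the two endpoints of class $q$, we have $|f-M|\le CSe$. Between them, $f$ differs from its chord by at most $\omega AS/Q$. Thus, throughout this class on this line,
$$|f-M|\le C(Se+AS/Q^2)\le\eta_1D,\qquad\eta_1:=C'A^2\Lambda(p+1/Q)\to0.\tag{12}$$
The left side of (7) equals $|f-M|/(b_y-b_{y-1})$. So (11) and (12) prove the test statement.

**Step 4: transfer to the training set.** We have $f-M\in\mathcal G(CS)$. Apply Lemma 4.4(b) on the set $\{1<y<Q\}$, with
$$\varphi(u)=\min\{1,(|u|-\eta_1D)_+\}.$$
The training frequency of interior examples with $|f-M|>\eta_1D+1$ is then at most
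$$O(1/A)+CS\sqrt{d/N}=O(1/A)+C\sqrt{Q/S}\to0.$$
The $O(Q/A)$ classes that violate (11) contain a fraction $O(1/A)$ of the training set. All remaining interior training examples satisfy (7) with the bound $\eta_1+1/D\to0$. ∎
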